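\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\e}{\epsilon}
\newcommand{\A}{\mathbf{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\Prob}{Prob}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{On the column sparsity of matrices from expander graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We examine the theorem of Bah and Tanner that a random $n\times N$ binary matrix with $d=\bigO(\e^{-1}\log_s(N/s))$ ones per column and $n=\bigO(\e^{-2}s\log(N/s))$ rows is, with exponentially high probability, the adjacency matrix of an $(s,d,\e)$-expander. The theorem cannot be proved at full strength, because it is false. A one-paragraph pigeonhole argument shows that for large $s$ no expander has these parameters. We then give a half-page proof of a corrected theorem. It yields the stated $n$ with $d=\bigO(\e^{-1}\log(N/s))$, or the stated $d$ with $n$ larger by an arbitrarily small power of $s$, in both cases with failure probability below $1/N$. For fixed $\e$ these losses are unavoidable, as is the loss of the exponential rate.
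\end{abstract}

\section{Introduction}\label{sec:intro}

Matrices $\A\in\{0,1\}^{n\times N}$ with few ones per column serve as fast encoders of $s$-sparse vectors in linear sketching and combinatorial compressed sensing. Their recovery guarantees rest on $\A$ being the adjacency matrix of an $(s,d,\e)$-expander graph, see \cite{BGIKS} and \cite[Chapter 13]{FR}. Two costs are to be kept small: the number $n$ of measurements and the number $d$ of ones in a column.

Random constructions go back to Bassalygo and Pinsker \cite{BP}. In their modern form \cite{BMRV,Berinde} they give $d=\bigO(\e^{-1}\log(N/s))$ and $n=\bigO(\e^{-2}s\log(N/s))$. Bah and Tanner, refining their dyadic splitting method \cite{BT13}, stated that $d$ can be divided by $\log s$ at no cost in $n$. Their main result \cite[Theorem 3.1]{BT18} fixes $\e\in(0,\frac12)$ and lets $s<n<N$ tend to infinity. It asserts that a uniformly random matrix with $d$ ones per column is an expander matrix, except with exponentially small probability, for
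\begin{equation}\label{eqn:claim}
d=\bigO\left(\frac{\log(N/s)}{\e\log s}\right)
\quad\mbox{and}\quad
n=\bigO\left(\frac{s\log(N/s)}{\e^2}\right).
\end{equation}

The aim of this work was a simpler proof of that statement. \emph{No such proof exists, since the statement is false.} A first warning is that when $s,n,N$ grow proportionally, as they do in \cite{BT18}, the bound on $d$ in \eqref{eqn:claim} tends to zero. This is more than a rounding problem. We show that this number of rows forces $d=\Omega(\log(N/s))$ for every fixed $\e$, however $N$ grows with $s$. We then prove the statements that survive, using only counting and the union bound. No result of \cite{BT13,BT18} is used.

Both halves have close precedents. Degree lower bounds were proved for dispersers by Radhakrishnan and Ta-Shma \cite{RT}, and for $\ell_1$ restricted isometries by Nachin \cite{Nachin}. Nachin's bound already conflicts with \eqref{eqn:claim} for small $\e$, although we are not aware that the conflict has been pointed out. Our lower bound adapts a Singleton-type argument of Nelson and Nguyen \cite{NN}. Our construction is a streamlined form of the classical collision count of \cite{BMRV,Berinde}, and we claim no new idea for it.

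Section \ref{sec:prelim} fixes notation and Section \ref{sec:results} states the results. Section \ref{sec:construct} contains the whole proof of the corrected theorem. Section \ref{sec:discuss} compares the arguments with earlier ones and locates the errors in \cite{BT18}. The lower bounds and remaining corollaries are proved in Section \ref{sec:proofs}, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Throughout, $d,s,n,N$ are positive integers with $d\le n$ and $s\le N$, and $\e\in(0,\frac12)$. Logarithms are natural, $[N]=\{1,\dots,N\}$, and
\[
L:=\log(N/s).
\]
For $\cS\subseteq[N]$, we write $\A_\cS$ for the submatrix formed by the columns in $\cS$, and $\Gamma(\cS)$ for the set of rows in which $\A_\cS$ has a one. We use the standard estimate $\binom{a}{b}\le(ea/b)^b$.

\subsection{Definitions}
\begin{definition}[Random ensemble]
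$\cB=\cB(N,n;d)$ is the set of $n\times N$ binary matrices having exactly $d$ ones in every column. A draw from $\cB$ is uniform, so the supports of its columns are independent uniform $d$-subsets of $[n]$.
\end{definition}

\begin{definition}[Expander matrix]
A set $\cS\subseteq[N]$ is \emph{deficient} if $|\Gamma(\cS)|<(1-\e)d|\cS|$. We write $\EE=\EE(N,n;s,d,\e)$ for the set of matrices in $\cB$ with no deficient set of size at most $s$. These are the adjacency matrices of $(s,d,\e)$-expander graphs.
\end{definition}

\section{Results}\label{sec:results}

We begin with a constraint on every expander matrix, random or not.

\begin{theorem}\label{thm:lower}
Let $s\ge2$ and $n<N$. If $\EE$ is nonempty, then for every $\lambda>0$,
\begin{equation}\label{eqn:lower}
L<4\e d\log(1+\lambda)+\frac{3n}{\lambda s}.
\end{equation}
\end{theorem}

The proof is in Section \ref{sec:plower}. Two choices of $\lambda$, made in Section \ref{sec:pfalse}, show that the two halves of \eqref{eqn:claim} exclude each other.

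\begin{corollary}\label{cor:false}
Let $2\le s<N$, $n<N$ and $C>0$, and suppose that $\EE$ is nonempty.
\begin{itemize}
\item[a)] If $n\le \dfrac{CsL}{\e^2}$, then $d>\dfrac{L}{8\e\log(1+6C/\e^2)}$.
\item[b)] If $d\le \dfrac{CL}{\e\log s}$, then $n>\dfrac{(s^{1/(8C)}-1)\,sL}{6}$.
\end{itemize}
In particular, the two hypotheses cannot both hold once $s\ge(1+6C/\e^2)^{8C}$.
\end{corollary}

Thus, under \eqref{eqn:claim}, the probability that $\A\in\EE$ is exactly zero for all large $s$. This disproves \cite[Theorem 3.1]{BT18}, even if its implied constants may depend on $\e$ and on the limits of $s/n$ and $n/N$. The corrected theorem has a free parameter $R$, the base of the logarithm in the degree.

\begin{theorem}\label{thm:upper}
Let $R\ge e$, and suppose that
\begin{equation}\label{eqn:upper}
d\ge\frac{2}{\e}\left(1+\frac{\log(2N/s)}{\log R}\right)
\quad\mbox{and}\quad
n\ge\frac{eRds}{\e}.
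\end{equation}
Then a draw $\A$ from $\cB$ satisfies
\[
\Prob(\A\notin\EE)<(Rs)^{-\e d/2}\le\frac{1}{2eN}.
\]
\end{theorem}

The proof is in Section \ref{sec:construct}. In effect, \eqref{eqn:claim} combines the degree for $R\approx s$ with the number of rows for $R=e$. Each is available separately, as we check in Section \ref{sec:prepair}.

\begin{corollary}\label{cor:repair}
Let $2\le s\le N/2$. A draw from $\cB$ lies in $\EE$ with probability greater than $1-1/N$ for a suitable choice of $d$ and $n$ of either of the following orders, with absolute implied constants.
\begin{itemize}
\item[a)] $d=\bigO\left(\dfrac{L}{\e}\right)$ and $n=\bigO\left(\dfrac{sL}{\e^2}\right)$.
\item[b)] $d=\bigO\left(\dfrac{L}{\alpha\e\log s}\right)$ and $n=\bigO\left(\dfrac{s^{1+\alpha}L}{\alpha\e^2\log s}\right)$, for any $\alpha>0$ with $s^{1+\alpha}\le N$.
\end{itemize}
\end{corollary}

By Corollary \ref{cor:false}, when $n<N$ the degree in a) is optimal up to a factor $\bigO(\log(1/\e))$, and some positive power of $s$ must be paid in b). Finally, the exponential rate cannot be kept for any choice of $d$.

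\begin{proposition}\label{pro:rate}
If $s\ge2$, then a draw $\A$ from $\cB$ satisfies
\[
\Prob(\A\notin\EE)\ge\max\left\{n^{-d},\ \exp\left(-\frac{2n}{s}\log\frac{es}{2}\right)\right\}.
\]
\end{proposition}

The proof is in Section \ref{sec:prate}. So the failure probability decays at most polynomially in $n$ when $d$ is bounded, and it is $e^{-o(n)}$ whenever $s\to\infty$.

\begin{remark}
One might read the degree in \eqref{eqn:claim} generously as $d\le C\e^{-1}(1+L/\log s)$. Together with $n\le CsL/\e^2$, Corollary \ref{cor:false}\,a) then gives
\[
\frac{1}{8C\log(1+6C/\e^2)}<\frac1L+\frac1{\log s},
\quad\mbox{so}\quad
\min\{s,N/s\}<(1+6C/\e^2)^{16C}.
\]
Hence this reading can hold only when $\min\{s,N/s\}$ is bounded. In that range it offers only a constant factor over the classical degree in Corollary \ref{cor:repair}\,a).
\end{remark}

\section{Construction}\label{sec:construct}

Let $\A$ be drawn from $\cB$. We first bound the probability that one given set is deficient, by the collision count of \cite{BMRV,Berinde}.

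\begin{lemma}\label{lem:fixed}
If $|\cS|=t\ge1$ and $edt\le\e n$, then
\[
\Prob(\cS\mbox{ is deficient})\le\left(\frac{edt}{\e n}\right)^{\e dt}.
\]
\end{lemma}

\begin{proof}
Place the $dt$ ones of $\A_\cS$ one at a time, column by column, each uniformly among the rows not yet used in its column. Call a placement a \emph{collision} if its row is already occupied. When $j$ ones of the current column have been placed, $n-j$ rows are available and at most $dt-j$ of them are occupied. So, given any past, a collision has probability at most $(dt-j)/(n-j)\le dt/n$.

There are exactly $dt-|\Gamma(\cS)|$ collisions, so a deficient set has at least $m=\lceil\e dt\rceil$ of them. A union bound over the choice of $m$ placements bounds the probability of this by
\[
\binom{dt}{m}\left(\frac{dt}{n}\right)^m\le\left(\frac{edt}{\e n}\right)^m\le\left(\frac{edt}{\e n}\right)^{\e dt}.\qedhere
\]
\end{proof}

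Half of this exponent pays for the choice of $\cS$, and the other half gives the failure probability.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $h=\e d/2$, and $x_t=t/(Rs)$ for $1\le t\le s$. By \eqref{eqn:upper} we have $h\ge1$, $R^h\ge2eN/s$ and $edt/(\e n)\le x_t\le 1/e$. The first two inequalities give
\begin{equation}\label{eqn:half}
x_t^h\le\frac ts\,R^{-h}\le\frac{t}{2eN}.
\end{equation}
Lemma \ref{lem:fixed} and the union bound therefore yield
\begin{equation}\label{eqn:size}
\Prob(\mbox{some set of size $t$ is deficient})\le\left(\frac{eN}{t}\right)^t x_t^{2ht}\le2^{-t}x_t^{ht}.
\end{equation}
The function $t\log(Rs/t)$ increases for $0<t\le Rs/e$, and $s\le Rs/e$, so $x_t^t\le x_1$. Summing \eqref{eqn:size} over $1\le t\le s$ gives $\Prob(\A\notin\EE)<x_1^h=(Rs)^{-\e d/2}$. This is at most $1/(2eN)$ by \eqref{eqn:half}.
\end{proof}

Only small sets stand in the way of an exponential rate. They can be removed by the folklore device of deleting a largest deficient set.

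\begin{corollary}\label{cor:delete}
Assume the hypotheses of Theorem \ref{thm:upper}, with $s$ even. With probability at least $1-R^{-\e ds/4}$, one can delete at most $s/2$ columns of $\A$ and obtain the adjacency matrix of an $(s/2,d,\e)$-expander.
\end{corollary}

\begin{proof}
Sum \eqref{eqn:size} over $s/2<t\le s$, using $x_t\le1/R$. With the stated probability, no set of such a size is deficient. Let $\cD$ be a largest deficient set of size at most $s$, or $\cD=\emptyset$ if there is none. Then $|\cD|\le s/2$. If a deficient set $\cS$ with $|\cS|\le s/2$ were disjoint from $\cD$, then $\cD\cup\cS$ would be a larger deficient set of size at most $s$. So it suffices to delete $\cD$.
\end{proof}

For $R=e$ and $n=\lceil e^2ds/\e\rceil$, the failure probability in Corollary \ref{cor:delete} is $e^{-\Omega(\e^2n)}$.

\section{Discussion}\label{sec:discuss}

\subsection{Comparison to earlier arguments}

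Section \ref{sec:construct} uses no dyadic splitting, entropy estimates or systems of cubic equations. It is the same method as in \cite{BMRV,Berinde} and \cite[Appendices B and C]{IR}. The saving over these accounts is only in the bookkeeping: inequality \eqref{eqn:half} handles all set sizes and all bases $R$ at once.

Nachin's lower bound, as presented in \cite[Theorem 5]{IR}, reads $d\log(n/(ds))=\Omega(\log(N/s))$. It holds for real matrices with the $\ell_1$ restricted isometry property and sufficiently small distortion. Applying it to expanders takes three ingredients: the passage from expansion to that property, a packing of sparse vectors, and a volume bound. Theorem \ref{thm:lower} is limited to binary matrices, but it needs none of these and covers every $\e<\frac12$. Nelson and Nguyen \cite[Section 2]{NN} group the columns of an incoherent matrix by the positions of $\Theta(\e d)$ of their nonzeros. We do the same, but record each position only up to a block of about $s/2$ rows. This is what replaces $n$ by $n/s$ in the bound.

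Two steps of \cite{BT18} account for the discrepancy with our results.

\begin{remark}
The factor $\log s$ in \cite{BT18} comes from summing the bound of Proposition 6.2 there over the levels $i=1,2,4,\dots,s/2$, with a number $\eta>0$ treated as a constant. The proof of that proposition defines $\eta$ as the distance between two points of $(0,\beta a_i/n)$, where $a_i\le di$ is a neighborhood size for $i$ columns and $\beta$ does not depend on $i$. Hence $\eta=\eta_i<\beta di/n$ depends on both $i$ and $n$. The sum in question then satisfies
\[
\sum_i\eta_i\,\frac{s}{2i}\,a_i\le\frac{\beta d^2s}{2n}\sum_i i<\frac{\beta d^2s^2}{2n}.
\]
It is dominated by a geometric series, and no factor $\log s$ appears.
\end{remark}

\begin{remark}
The union bound in \cite[Theorem 4.3]{BT18} accounts only for sets of size exactly $s$. Expansion must also hold for smaller sets, and Proposition \ref{pro:rate} shows that these rule out the exponential rate.
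\end{remark}

\subsection{Implications for combinatorial compressed sensing}

Berinde et al.\ \cite[proof of Theorem 1]{BGIKS} show that every $\A\in\EE$ satisfies
\begin{equation}\label{eqn:rip}
(1-2\e)\|\x\|_1\le d^{-1}\|\A\x\|_1\le\|\x\|_1\quad\mbox{for all $s$-sparse }\x.
\end{equation}
So both parameter choices in Corollary \ref{cor:repair} give $\ell_1$ restricted isometries. Conversely, by \cite[Theorem 2]{BGIKS}, a matrix in $\cB$ that satisfies \eqref{eqn:rip} is the adjacency matrix of an $(s,d,(2+\sqrt2)\e)$-expander. For $\e\le\frac17$ we have $(2+\sqrt2)\e<\frac12$. Corollary \ref{cor:false} then also excludes \eqref{eqn:rip} with the parameters \eqref{eqn:claim} and large $s$, which is the assertion of \cite[Corollary 5.1]{BT18}.

A small fixed degree does have a rigorous justification. If $s^{1+\alpha}\le N\le s^K$ for fixed $\alpha$ and $K$, then Corollary \ref{cor:repair}\,b) gives $d=\bigO(1/\e)$ with $n=\bigO(s^{1+\alpha}/\e^2)$ measurements.

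\section{Proofs}\label{sec:proofs}

\subsection{Theorem \ref{thm:lower}}\label{sec:plower}

Let $\A\in\EE$. Since $n<N$, some two columns share a row. This pair is not deficient, so $2d-1\ge2(1-\e)d$, that is, $2\e d\ge1$. The integers $k=\lfloor2\e d\rfloor+1$ and $b=\lfloor s/2\rfloor$ therefore satisfy
\[
2\e d<k\le\min\{d,4\e d\}\quad\mbox{and}\quad s/3\le b\le s/2.
\]
Cut the rows into consecutive blocks of $b$ rows, the last possibly shorter. Number the blocks $0,1,\dots,M$, so that $M<n/b\le3n/s$. Label each column with the block numbers of its topmost $k$ ones. A label is a nondecreasing sequence of length $k$ in $\{0,\dots,M\}$, so there are at most $\binom{M+k}{k}$ labels. If a set $\cS$ of $s$ columns shared a label, then their topmost $k$ ones would all lie in a common set of at most $k$ blocks. This would give
\[
|\Gamma(\cS)|\le kb+(d-k)s\le ds-\frac{ks}{2}<(1-\e)ds,
\]
contrary to $\A\in\EE$. Each label is thus used fewer than $s$ times. The binomial theorem gives $\binom{M+k}{k}\lambda^M\le(1+\lambda)^{M+k}$, and hence
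\[
\frac Ns<\binom{M+k}{k}\le(1+\lambda)^k\left(1+\frac1\lambda\right)^M\le(1+\lambda)^{4\e d}\,e^{3n/(\lambda s)}.
\]
Taking logarithms proves \eqref{eqn:lower}. \qed

\subsection{Corollary \ref{cor:false}}\label{sec:pfalse}

For a), take $\lambda=6C/\e^2$. The second term on the right of \eqref{eqn:lower} is then at most $L/2$, so the first exceeds $L/2$. For b), take $\lambda=s^{1/(8C)}-1$. Now the first term is at most $L/2$, so the second exceeds $L/2$. If both hypotheses hold, then b) gives $(s^{1/(8C)}-1)sL/6<CsL/\e^2$. As $L>0$, this means $s<(1+6C/\e^2)^{8C}$. \qed

\subsection{Corollary \ref{cor:repair}}\label{sec:prepair}

In Theorem \ref{thm:upper}, take the least admissible $d$ and then the least admissible $n$. Since $N\ge2s$, we have $L\ge\log2$ and $\log(2N/s)\le2L$. For a), take $R=e$, which gives $d\le\lceil2(1+2L)/\e\rceil$ and $n=\lceil e^2ds/\e\rceil$. For b), take $R=es^\alpha$. The assumption $s^{1+\alpha}\le N$ says that $L/(\alpha\log s)\ge1$. Hence $d\le\lceil6L/(\alpha\e\log s)\rceil$ and $n=\lceil e^2s^{1+\alpha}d/\e\rceil$. \qed

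\subsection{Proposition \ref{pro:rate}}\label{sec:prate}

If $d>2n/s$, then $(1-\e)ds>n$, so every set of size $s$ is deficient and the probability is $1$. Suppose that $d\le2n/s$. The first two columns coincide with probability $\binom nd^{-1}$, and then they form a deficient set, since $d<2(1-\e)d$. It remains to note that $\binom nd\le n^d$ and
\[
\binom nd\le\left(\frac{en}{d}\right)^d\le\left(\frac{es}{2}\right)^{2n/s}.
\]
The last step holds because $(en/x)^x$ increases on $(0,n]$ and $d\le2n/s\le n$. \qed

\section{Conclusion}\label{sec:conclusion}

The main theorem of \cite{BT18} does not hold as stated: for large $s$, no expander has the parameters \eqref{eqn:claim}. What holds is a trade-off, with a union bound on one side and the pigeonhole principle on the other. For fixed $\e$ and $n<N$, a budget of $\bigO(s\log(N/s))$ rows requires degree $\Omega(\log(N/s))$, while degree $\bigO(\log_s(N/s))$ requires more rows by a power of $s$. Random matrices attain both alternatives.

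\end{document}
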